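\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{xspace}
\usepackage{tikz}
\usepackage[margin=3cm]{geometry}
\usepackage{hyperref}

\newcommand{\CGG}{\textsc{Closed Geodetic Game}\xspace}
\newcommand{\gr}{\mathcal{G}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\oP}{$\mathcal{P}$\xspace}
\newcommand{\oN}{$\mathcal{N}$\xspace}
\DeclareMathOperator{\mex}{mex}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{claim}{Claim}[theorem]

\title{The Closed Geodetic Game: short proofs for block graphs and cacti}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A set $S$ of vertices of a graph \emph{covers} the vertices that lie on a shortest path with both ends in $S$. In \CGG, two players take turns adding an uncovered vertex to an initially empty set, and the last one able to do so wins.

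Dailly, Gahlawat and Myint proved, by long case analyses, that the Sprague-Grundy value of this game can be computed in quadratic time on block graphs and in polynomial time on cacti. We give short proofs of both results. On a block graph, the first move turns the game into vertex deletion on a rooted forest. On a cactus drawn on a circle, whether a vertex is covered depends only on the selected vertices just before and just after it, which gives a one-line recurrence. This recurrence takes cubic time and holds for all outerplanar graphs, a class they had left open. We also show, with a graph on ten vertices, that the rule they state for the outcome of Cartesian products is false.
\end{abstract}

\section{Introduction}

\subsection{Background on geodetic games}

All graphs are finite, simple and undirected. For vertices $s,t$ of a graph $G=(V,E)$, we write $d(s,t)$ for their distance and $\I(s,t)$ for the set of vertices on shortest $s$--$t$ paths, so that $\I(s,s)=\{s\}$. The \emph{geodetic closure} of $S\subseteq V$ is $(S)=\bigcup_{s,t\in S}\I(s,t)$, and its elements are said to be \emph{covered}. When $(S)=V$, the set $S$ is \emph{geodetic}.

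Harary~\cite{H} proposed letting two players build a geodetic set, one vertex at a time, and Buckley and Harary developed the idea in two papers. In the first~\cite{BH1}, any vertex not yet selected may be played. In the second~\cite{BH2}, only uncovered vertices may be played; this is \CGG. The question we consider is: \textbf{on which graphs can the Sprague-Grundy value of \CGG be computed efficiently?}

\subsection{\CGG and related work}

After the families solved in~\cite{BH2}, Ara\'ujo \emph{et al.}~\cite{ABFFS} gave an algorithm for trees. Dailly, Gahlawat and Myint~\cite[Section~5]{DGM} then obtained their main result: a quadratic algorithm for block graphs and a polynomial algorithm for cacti. Both algorithms cut the graph into smaller graphs with selected vertices, in a way that depends on where the move is played. The proof for block graphs goes through eight claims about two mutually recursive procedures. The proof for cacti uses four procedures, the algorithm for trees and formulas for cycles. We know of no other proofs, and outerplanar graphs are raised as an open case in~\cite[Section~6]{DGM}. On general graphs, PSPACE-hardness is reported as open in~\cite{CAS}, although an optimization variant is PSPACE-complete~\cite{ABMNS}.

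We leave the graph intact, and ask instead which selected vertices are needed to decide whether a vertex is covered. Several ingredients have precedents. Splitting the game into a sum and storing the values of the parts is the method of~\cite{ABFFS,DGM}. The forest game that we meet is von Neumann's \textsc{Hackendot}, analysed by \'Ulehla~\cite{U}. Its link with geodetic games on trees goes back to Fraenkel and Harary~\cite{FH}, and the recurrence we use for its values is folklore. Our recurrence for cacti has the usual form for splitting games; Costa, Almeida and Sampaio~\cite{CAS} use this form for hull games on paths and cycles. Finally, exchanging subpaths of crossing shortest paths is a standard argument in planar graphs. The closest statement we know to Claim~\ref{clm-circle} is Allgeier's theorem that geodetic closures in outerplanar graphs are convex~\cite{A} (see~\cite[Theorem~1]{SHW}). None of these results is assumed in our proofs.

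\subsection{Definitions}

We write $G,S$ for the position in which the vertices of $S$ have been selected, and $G$ for the initial position. A move adds to $S$ a vertex outside $(S)$, and a player with no move loses. A position is \oN if the player to move wins, and \oP otherwise.

The \emph{Sprague-Grundy value} $\gr(X)$ of a position $X$ is the $\mex$ of the values of the positions reachable in one move, where the $\mex$ of a set is the least nonnegative integer outside it. In a \emph{sum} of games, each move is made in exactly one summand. By the Sprague-Grundy theorem~\cite{G,S}, a position is \oP exactly when its value is $0$, and the value of a sum is the bitwise XOR, written $\oplus$, of the values of its summands. The game on a graph is the sum of the games on its components, so we assume that $G$ is connected and has $n\geq 2$ vertices.

A position has at most $n$ moves, so its value is at most $n$. Operations on integers of $O(\log n)$ bits have unit cost. In particular, the $\mex$ of at most $n$ values takes $O(n)$ time.

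The \emph{blocks} of $G$ are its maximal $2$-connected subgraphs and its bridges. Joining each block to each of its vertices gives a tree $\T$, whose nodes are the blocks and the vertices of $G$. This tree has $O(n)$ nodes, and depth-first search builds it in $O(n+|E|)$ time~\cite{HT}.

\subsection{Organization of the paper}

Section~\ref{sec-algorithms} proves the theorems on block graphs and on cacti, the latter for all outerplanar graphs. Section~\ref{sec-products}, which is independent of it, gives the counterexample for Cartesian products. Section~\ref{sec-future} lists some open questions.

\section{Sprague-Grundy values of block graphs, cacti and outerplanar graphs}
\label{sec-algorithms}

\subsection{Block graphs}

In a \emph{block graph}, all blocks are cliques.

\begin{theorem}
\label{thm-block}
The Sprague-Grundy value of \CGG on a block graph with $n$ vertices can be computed in $O(n^2)$ time.
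\end{theorem}

\begin{proof}
We first show that only the shortest paths from the first selected vertex matter.

\begin{claim}
\label{clm-root}
The set $\I(s,t)$ consists of the vertices of $G$ on the $s$--$t$ path of $\T$. Consequently, if $r\in S$, then $(S)=\bigcup_{s\in S}\I(r,s)$.
\end{claim}

\begin{proof}
Let $s=x_0,B_1,x_1,\ldots,B_k,x_k=t$ be this path of $\T$. Since blocks are cliques, $x_0x_1\ldots x_k$ is a path of $G$. Every $s$--$t$ path of $G$ yields an $s$--$t$ walk in $\T$, and thus contains all the $x_i$. Hence $\I(s,t)=\{x_0,\ldots,x_k\}$. In a tree, the $s$--$t$ path lies in the union of the $r$--$s$ path and the $r$--$t$ path, so $\I(s,t)\subseteq\I(r,s)\cup\I(r,t)$.
\end{proof}

Let $r$ be the first move. Root $\T$ at $r$, and turn $V$ into a rooted tree $T_r$ by letting the parent of each vertex other than $r$ be its grandparent in $\T$. By Claim~\ref{clm-root}, the covered vertices are always the selected vertices and their ancestors in $T_r$. Thus $G,\{r\}$ is the following game on the rooted forest $T_r-r$: \emph{a move deletes a vertex together with all its remaining ancestors}. The game on a forest is the sum of the games on its trees.

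Let $g(v)$ be the value of this game on the subtree of $T_r$ rooted at $v$, and let $\sigma(v)$ be the XOR of $g(c)$ over the children $c$ of $v$. Then $\gr(G,\{r\})=\sigma(r)$. Fix $v$, and let $h(x)$ be the value of the forest left by playing $x$ in the subtree at $v$. Playing a child $c$ of $x$ instead of $x$ deletes one more vertex, namely $c$, and so replaces the subtree at $c$ by the subtrees at its children. Therefore
\begin{equation}
\label{eq-block}
h(v)=\sigma(v),\qquad h(c)=h(x)\oplus g(c)\oplus\sigma(c),\qquad g(v)=\mex\{h(x)\},
\end{equation}
where $x$ ranges over the subtree at $v$, and $c$ over the children of $x$. Once $g$ and $\sigma$ are known below $v$, one downward traversal gives $g(v)$ in $O(n)$ time.

For $v\neq r$, let $e$ be the edge of $\T$ leading from $v$ towards $r$. The subtree at $v$ is determined by the component of $v$ in $\T-e$. Hence $g(v)$ depends on $e$ alone, and can be reused for other roots.

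\medskip\noindent\textbf{The algorithm.}
\begin{enumerate}
\item Build $\T$ and an empty table indexed by its edges.
\item For each $r\in V$, build $T_r$ and visit its vertices from the leaves up. At $v$, compute $\sigma(v)$. If $v\neq r$, read $g(v)$ from the entry of $e$, first filling this entry by~\eqref{eq-block} if it is empty.
\item Return the $\mex$ of the $n$ values $\gr(G,\{r\})=\sigma(r)$ so obtained.
\end{enumerate}
Step~1 takes $O(n^2)$ time. Each of the $O(n)$ entries is filled at most once, in $O(n)$ time, and the remaining work is $O(n)$ per root.
\end{proof}

\subsection{Cacti and outerplanar graphs}

In a \emph{cactus}, no edge belongs to two cycles; equivalently, each block is an edge or a cycle. A graph is \emph{outerplanar} if it has a plane drawing with all its vertices on the outer face.

All we need is a \emph{circular drawing}: the vertices lie on a circle, and the edges are pairwise noncrossing chords. To draw a cactus in this way, start from one vertex and add the blocks one by one, each meeting the part already drawn in a single vertex $c$. Insert the new vertices just after $c$ on the circle, in their order along the block; this creates no crossing. For an arbitrary outerplanar graph, add a vertex $z$ adjacent to all the others, and embed the resulting planar graph, which can be done in linear time~\cite{CNAO}. Place the vertices on the circle in their cyclic order around $z$. No edge crosses a chord $xy$, because in the embedding the triangle $zxy$ separates the vertices of the two open arcs between $x$ and $y$.

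\begin{theorem}
\label{thm-cactus}
The Sprague-Grundy value of \CGG on a cactus, or more generally an outerplanar graph, with $n$ vertices can be computed in $O(n^3)$ time.
\end{theorem}

\begin{proof}
Fix a circular drawing of $G$.

\begin{claim}
\label{clm-circle}
Let $S\neq\emptyset$ and $y\notin S$. Let $s$ and $t$ be the vertices of $S$ just before and just after $y$ on the circle (so $s=t$ if $|S|=1$). Then $y\in(S)$ if and only if $y\in\I(s,t)$.
\end{claim}

\begin{proof}
Clearly $\I(s,t)\subseteq(S)$. Conversely, let $y$ lie on a shortest path $Q$ between $a,b\in S$. Then $a\neq b$, and so $s\neq t$. Take any shortest $s$--$t$ path $R$ (see Figure~\ref{fig-circle}).

The path $R$ meets the part of $Q$ from $y$ to $a$ in some vertex $p$. This is obvious if $a\in\{s,t\}$. Otherwise $s,y,t,a$ appear in this order on the circle, so the two paths intersect in the disc, and they do so at a vertex because edges do not cross. Likewise, $R$ meets the part of $Q$ from $y$ to $b$ in some vertex $q$. The parts of $Q$ and of $R$ between $p$ and $q$ both have length $d(p,q)$, and the former contains $y$. Substituting it for the latter in $R$ gives an $s$--$t$ walk of length $d(s,t)$ through $y$. Hence $y\in\I(s,t)$.
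\end{proof}

Name the vertices $v_0,\ldots,v_{n-1}$ along the circle, and set $v_{i+n}=v_i$. A nonempty set $S$ cuts the circle into arcs. Each arc goes from a selected vertex $v_i$ to the next selected vertex $v_j$, where $i<j\leq i+n$; we denote it by $[i,j]$. By Claim~\ref{clm-circle}, a vertex $v_k$ with $i<k<j$ can be played exactly when $v_k\notin\I(v_i,v_j)$, whatever has been selected elsewhere. Playing it replaces $[i,j]$ by $[i,k]$ and $[k,j]$, and changes no other arc. So $G,S$ is a sum of games, one for each arc, and the value $f(i,j)$ of the game on $[i,j]$ satisfies
\begin{equation}
\label{eq-arc}
f(i,j)=\mex\bigl\{\,f(i,k)\oplus f(k,j)\;:\;i<k<j,\ \ d(v_i,v_k)+d(v_k,v_j)>d(v_i,v_j)\,\bigr\}.
\end{equation}
The first move $v_i$ leaves the single arc $[i,i+n]$.

\medskip\noindent\textbf{The algorithm.}
\begin{enumerate}
\item Compute a circular drawing, and all distances by breadth-first search.
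\item Evaluate~\eqref{eq-arc} for all $0\leq i<j<2n$ with $j-i\leq n$, by increasing $j-i$.
\item Return $\mex\{f(i,i+n):0\leq i<n\}$.
\end{enumerate}
Step~1 takes $O(n^3)$ time at most, and Step~2 computes $O(n^2)$ values in $O(n)$ time each.
\end{proof}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[vx/.style={circle,draw,thick,inner sep=2pt,fill=white}]
\draw[gray!60] (0,0) circle (1.6);
\foreach \nm/\ang in {s/180,t/0,a/225,b/315}{
  \node[vx,fill=black] (\nm) at (\ang:1.6) {};
  \node at (\ang:1.95) {$\nm$};
}
\foreach \nm/\ang in {p/135,y/90,q/45}{
  \node[vx] (\nm) at (\ang:1.6) {};
  \node at (\ang:1.95) {$\nm$};
}
\node[vx] (w) at (270:1.6) {};
\draw[very thick] (s)--(p)--(w)--(q)--(t);
\draw[thick,dashed] (a)--(p)--(y)--(q)--(b);
\end{tikzpicture}
\caption{Claim~\ref{clm-circle} on a cactus, with $S$ in black. The path $R$ (solid) meets $Q$ (dashed) on both sides of $y$, so it can be rerouted through $y$ without getting longer.}
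\label{fig-circle}
\end{figure}

\section{Graph products}
\label{sec-products}

The \emph{Cartesian product} $G\Box H$ has vertex set $V(G)\times V(H)$, and two pairs are adjacent when they agree in one coordinate and are adjacent in the other. It is stated in~\cite[Section~2]{DGM} that a Cartesian product is \oN if and only if all its factors are \oN. The argument given there treats the selected set as the product of its two projections, which it need not be. The statement itself fails.

\begin{proposition}
\label{prop-product}
Let $F$ consist of a path $abcd$ and a vertex $u$ adjacent to $a,b,c,d$. Then $F\Box K_2$ is \oN, although $K_2$ is \oP.
\end{proposition}

\begin{proof}
The game on $K_2$ lasts exactly two moves. In $F$, the nonadjacent pairs give
\[
\I(a,c)=\{a,b,c,u\},\qquad \I(b,d)=\{b,c,d,u\},\qquad \I(a,d)=\{a,d,u\}.
\]
Write $x_i$ for the vertex $(x,i)$ of $F\Box K_2$, where $i\in\{0,1\}$. Distances add over the coordinates, so $\I(x_i,y_j)=\I(x,y)\times\{i,j\}$. The first player selects $a_0$ and answers the nine possible moves as follows; each answer is uncovered when it is played.
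\[
\begin{array}{l|ccccc|cc|cc}
\text{move}   & b_0 & b_1 & c_1 & d_0 & d_1 & c_0 & u_1 & a_1 & u_0\\ \hline
\text{answer} & d_1 & d_0 & d_0 & c_1 & b_0 & u_1 & c_0 & u_0 & a_1
\end{array}
\]
In the first five cases, the answer ends the game. Two positions remain.
\begin{itemize}
\item If $S=\{a_0,c_0,u_1\}$, the uncovered vertices are $b_1,d_0,d_1$. Selecting $d_i$ covers $d_0$ and $d_1$ but not $b_1$, and selecting $b_1$ covers neither $d_0$ nor $d_1$. So exactly two more moves are played.
\item If $S=\{a_0,a_1,u_0\}$, the uncovered vertices are the $b_i$, $c_i$ and $d_i$. The first player answers $b_i$ with $d_{1-i}$, $c_i$ with $d_0$, and $d_i$ with $c_0$. Each answer is legal and ends the game.
\end{itemize}
In every case the first player moves last.
\end{proof}

\section{Future research}
\label{sec-future}

Theorem~\ref{thm-cactus} gives a cubic bound, and we do not know whether quadratic time is possible, even for cacti. Its proof needs all the vertices to lie on one face. Series-parallel graphs, and planar graphs whose vertices lie on two faces, are natural next cases.

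In view of Proposition~\ref{prop-product}, it would also be interesting to know for which classes of graphs the outcomes of the factors determine the outcome of their Cartesian product.

\begin{thebibliography}{99}

\bibitem{A} B.~Allgeier. \emph{Structure and properties of maximal outerplanar graphs}. PhD thesis, University of Louisville, 2009.

\bibitem{ABMNS} S.~N. Ara\'ujo, F.~Benevides, N.~Martins, N.~Nisse, R.~Sampaio. The closed hull game and the closed interval game. In \emph{FUN 2026}, LIPIcs 366, article~4, 2026.

\bibitem{ABFFS} S.~N. Ara\'ujo, J.~M. Brito, R.~Folz, R.~de Freitas, R.~M. Sampaio. Graph convexity impartial games: complexity and winning strategies. \emph{Theoretical Computer Science} 997, 2024.

\bibitem{BH1} F.~Buckley, F.~Harary. Geodetic games for graphs. \emph{Quaestiones Mathematicae} 8:321--334, 1985.

\bibitem{BH2} F.~Buckley, F.~Harary. Closed geodetic games for graphs. \emph{Congressus Numerantium} 47:131--138, 1985.

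\bibitem{CNAO} N.~Chiba, T.~Nishizeki, S.~Abe, T.~Ozawa. A linear algorithm for embedding planar graphs using PQ-trees. \emph{Journal of Computer and System Sciences} 30:54--76, 1985.

\bibitem{CAS} E.~Costa, L.~Almeida, R.~Sampaio. Hull games of induced path convexities in graphs. arXiv:2609.30302, 2026.

\bibitem{DGM} A.~Dailly, H.~Gahlawat, Z.~M. Myint. The Closed Geodetic Game: algorithms and strategies. First posted on arXiv and HAL (hal-04715333) in September 2024; short version at IWOCA 2025. We refer to the extended version.

\bibitem{FH} A.~S. Fraenkel, F.~Harary. Geodetic contraction games on graphs. \emph{International Journal of Game Theory} 18:327--338, 1989.

\bibitem{G} P.~M. Grundy. Mathematics and games. \emph{Eureka} 2:6--8, 1939.

\bibitem{H} F.~Harary. Convexity in graphs: achievement and avoidance games. \emph{Annals of Discrete Mathematics} 20:323, 1984.

\bibitem{HT} J.~Hopcroft, R.~Tarjan. Algorithm 447: efficient algorithms for graph manipulation. \emph{Communications of the ACM} 16:372--378, 1973.

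\bibitem{SHW} F.~Seiffarth, T.~Horv\'ath, S.~Wrobel. A fast heuristic for computing geodesic cores in large networks. arXiv:2206.07350, 2022.

\bibitem{S} R.~Sprague. \"Uber mathematische Kampfspiele. \emph{T\^ohoku Mathematical Journal} 41:438--444, 1935.

\bibitem{U} J.~\'Ulehla. A complete analysis of von Neumann's Hackendot. \emph{International Journal of Game Theory} 9:107--113, 1980.

\end{thebibliography}

\end{document}
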